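# A short proof of the Tiba–Tröltzsch error estimate for state constrained convex control problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the finite dimensional approximation of the control problem

$$(P)\qquad \operatorname{Min}\int_0^T\{\Theta(y)+\psi(u)\}\,dt$$

subject to

$$y'+Ay=Bu\quad\text{in }]0,T[,\qquad y(0)=0,\tag{1.1}$$

$$u(t)\in K\quad\text{a.e. in }[0,T],\qquad y(t)\in C\quad\text{in }[0,T].\tag{1.2}$$

The setting is that of Tiba and Tröltzsch [8], in the normalized form in which they state their results. The spaces $U$ and $V\subset H\subset V^*$ are Hilbert spaces, the embeddings are compact, and $(\cdot,\cdot)$ is the pairing of $V^*$ with $V$. The operators $A:V\to V^*$ and $B:U\to V^*$ are linear and bounded, with

$$(Ay,y)\ge\beta|y|_V^2,\qquad\beta>0.\tag{1.3}$$

The functions $\Theta:H\to\mathbb R_+$ and $\psi:U\to\mathbb R$ are convex and continuous. The sets $K\subset U$ and $C\subset H$ are closed and convex, and satisfy the Slater condition

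$$0\in K,\qquad 0\in\operatorname{int}C.\tag{1.4}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $\mathcal U=L^2(0,T;U)$. The subdifferential $\partial\psi$ is strongly monotone: for some $a>0$,

$$(\xi_1-\xi_2,u_1-u_2)_U\ge a|u_1-u_2|_U^2\qquad\text{whenever }\xi_i\in\partial\psi(u_i).\tag{1.5}$$

It is also bounded, in the sense in which [8] applies this hypothesis after formula (3.30): the sections of $\partial\psi(u)$ stay bounded in $\mathcal U$ when $u$ does.

Let $[\bar y,\bar u]$ be the optimal pair, and let $I_C$, $I_K$ be the indicator functions of $C$, $K$. The adjoint state $\bar p\in L^2(0,T;V)$ (Barbu and Precupanu [3]) solves $\bar p'-A^*\bar p\in\partial\Theta(\bar y)+\partial I_C(\bar y)$, $\bar p(T)=0$, in the sense of measures. It satisfies

$$B^*\bar p=\bar\xi+\bar z,\qquad \bar\xi(t)\in\partial\psi(\bar u(t)),\quad\bar z(t)\in\partial I_K(\bar u(t))\quad\text{a.e.},\tag{1.6}$$

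with $\bar\xi,\bar z\in\mathcal U$. We need $\bar p$ because it occurs in the estimate to be proved, and (1.6) is the only property of it that we use.

The main result of [8], Theorem 3.2, bounds the error of the discrete optimal control $\bar u_{h,\tau}$:

$$\|\bar u_{h,\tau}-\bar u\|\le\frac1a\Big[\|\partial\psi_h(\bar u_{h,\tau})-\partial\psi(\bar u_{h,\tau})\|+\|B^*\bar p-B^*q_{h,\tau}\|+c\,\|R_h^U\bar u-\bar u\|^{1/2}\Big].\tag{1.7}$$

Here $R_h^U$ maps onto the discrete control space, $\psi_h$ is the restriction of $\psi$ to that space, and $q_{h,\tau}$ is a discrete adjoint state generated by $\bar u$. Its definition presupposes that the discrete state generated by $\bar u$ satisfies the discrete state constraint.

We prove (1.7), even without its first term, when the discrete control set $K_h$ lies in $K$. This inclusion is not listed among the hypotheses of [8], but the first inequality of (3.30) there relies on it. Without it, (1.7) is false in general. Our theorem also covers $K_h\not\subset K$, by means of one correction term.

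Most of the proof in [8] is spent on a maximum principle for the discrete problem. The state constraint is penalized, the penalized optimality system is derived, its multipliers and adjoint states are bounded uniformly, and the penalty is removed. None of these steps occurs below. We test the minimality of $\bar u_{h,\tau}$ against a single control, a scalar multiple of $R_h^U\bar u$.

The ingredients are classical. Testing a discrete variational inequality with an approximation of the exact solution is the method of Falk [4]; see Banz, Schönauer and Schröder [2] for a recent abstract version with linear operators. Restoring feasibility by a convex combination with a Slater point is also known, and the closest argument is that of Meyer [7] for linear-quadratic elliptic problems. The auxiliary states and the summation by parts in Section 3 come from [8]. Our observation is that one such convex combination controls both the state constraint and the nonsmooth cost $\Theta$, and that this suffices for (1.7) with the factor $1/a$.

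Among related results, Alt and Mackenroth [1] treat parabolic boundary control under other hypotheses, and Malanowski [6] treats control constraints. Vierling [9] derives an estimate of a similar type for linear-quadratic problems from an implicit multifunction theorem. Leykekhman, Vexler and Wagner [5] obtain rates for the transient Stokes system using bounds on discrete multipliers.

Section 2 introduces the discrete problem and its stability bounds. The error estimate is proved in Section 3, and Section 4 gives a counterexample to (1.7) with $K_h\not\subset K$. The nonconvex problems without state constraints in [8, Section 4] are a separate subject and are not considered.

## 2 Discretization

Let $R_h^H:H\to V_h$ and $R_h^U:U\to U_h$ be bounded linear projections onto finite dimensional subspaces $V_h\subset V$ and $U_h\subset U$. They need not be orthogonal or uniformly bounded. With $S_H(0,s)$ the closed ball of radius $s$ in $H$ and $s_h\ge0$, put

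$$K_h=R_h^U(K),\qquad C_h=R_h^H\big(C+S_H(0,s_h)\big).$$

These sets are convex and contain $0$. Their closedness matters only for the existence of the discrete minimizer, and we pass to the closures if necessary.

By (1.4) and the continuity of $\Theta$, there are $\rho,M>0$ such that $S_H(0,\rho)\subset C$ and $\Theta\le M$ on $S_H(0,\rho)$. Since $R_h^H$ fixes $V_h$,

$$w\in V_h,\quad |w|_H\le\rho\qquad\Longrightarrow\qquad w\in C_h,\quad\Theta(w)\le M.\tag{2.1}$$

Let $\tau=T/m$. For $u\in\mathcal U$ and $k=1,\dots,m$, denote by $u^k$ the mean of $u$ over $](k-1)\tau,k\tau]$. A step function will always be one that is constant on each of these intervals. By (1.3), the implicit Euler scheme

$$(y^k-y^{k-1},\varphi)_H+\tau(Ay^k,\varphi)=\tau(Bu^k,\varphi)\quad\forall\varphi\in V_h,\qquad y^0=0,\tag{2.2}$$

has a unique solution $y=Su\in V_h^m$. The map $S$ is linear, so

$$G(u)=\sum_{k=1}^m\tau\,\Theta\big((Su)^k\big)$$

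is convex and nonnegative. We call $u\in\mathcal U$ *feasible* if $u^k\in K_h$ and $(Su)^k\in C_h$ for all $k$. The discrete problem of [8] is

$$(P_{h,\tau})\qquad\operatorname{Min}\Big\{G(u)+\sum_{k=1}^m\tau\,\psi(u^k)\ :\ u\text{ feasible}\Big\}.$$

It involves only the means $u^k$. Since $0$ is feasible and $\psi$ is strongly convex, exactly one step function $\bar u_{h,\tau}$ solves it.

**Proposition 2.1** *The controls $\bar u_{h,\tau}$ are bounded in $\mathcal U$, uniformly in $h$ and $\tau$. Moreover, with $\kappa=|B|/\sqrt{2\beta}$, where $|B|$ is the operator norm,*

$$\max_k|(Su)^k|_H\le\kappa\|u\|\qquad\forall u\in\mathcal U.\tag{2.3}$$

**Proof** Fix $\xi_0\in\partial\psi(0)$. Integrating (1.5) along a segment gives $\psi(u)\ge\psi(0)+(\xi_0,u)_U+\frac a2|u|_U^2$. Comparison of the costs of $\bar u_{h,\tau}$ and $0$ therefore yields

$$\tfrac a2\|\bar u_{h,\tau}\|^2\le T\,\Theta(0)+\sqrt T\,|\xi_0|_U\,\|\bar u_{h,\tau}\|,$$

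which proves the first assertion. Taking $\varphi=y^k$ in (2.2), we get

$$\tfrac12|y^k|_H^2-\tfrac12|y^{k-1}|_H^2\le\tau\big(|B|\,|u^k|_U|y^k|_V-\beta|y^k|_V^2\big)\le\frac{|B|^2}{4\beta}\,\tau|u^k|_U^2.$$

Summation gives (2.3), because $\sum_k\tau|u^k|_U^2\le\|u\|^2$. □

Since $\partial\psi$ is bounded, there is consequently a constant $L$, independent of $h$ and $\tau$, such that

$$\|\xi\|\le L\qquad\text{for every section }\xi\text{ of }\partial\psi(\bar u_{h,\tau}).\tag{2.4}$$

**Remark** The boundedness of $\partial\psi$ enters only through (2.4). This bound holds if $\partial\psi$ has linear growth. If $K$ is bounded and $K_h\subset K$, it is enough that $\partial\psi$ be bounded on bounded subsets of $U$.

## 3 Error estimates

In place of the discrete maximum principle, we use the following direct consequence of minimality.

**Proposition 3.1** *For every feasible $v$ there is a section $\xi$ of $\partial\psi(\bar u_{h,\tau})$ such that*

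$$\langle\xi,\bar u_{h,\tau}-v\rangle\le G(v)-G(\bar u_{h,\tau}).\tag{3.1}$$

**Proof** Write $u=\bar u_{h,\tau}$. For $0<\lambda\le1$, the control $u+\lambda(v-u)$ is feasible. The minimality of $u$ and the convexity of $G$ give

$$0\le G(v)-G(u)+\sum_{k=1}^m\tau\,\frac{\psi(u^k+\lambda(v^k-u^k))-\psi(u^k)}{\lambda}.$$

The directional derivative of a continuous convex function is $\psi'(x;w)=\max\{(\eta,w)_U:\eta\in\partial\psi(x)\}$, see [3, Ch. 2]. So, as $\lambda\downarrow0$, the $k$-th quotient tends to $(\xi^k,v^k-u^k)_U$ for some $\xi^k\in\partial\psi(u^k)$. The step function with values $\xi^k$ satisfies (3.1). □

Next we recall the auxiliary functions of [8]. Let $r=S\bar u$. As in [8], the margin $s_h$ is chosen so that

$$r^k\in C_h,\qquad k=1,\dots,m;\tag{3.2}$$

any $s_h\ge\max_k|r^k-\bar y(k\tau)|_H$ will do. Take arbitrary $\mu^k\in\partial\Theta_h(r^k)+\partial I_{C_h}(r^k)$, where $\Theta_h=\Theta|_{V_h}$ and $V_h$ carries the inner product of $H$. Define $q^0,\dots,q^m\in V_h$ by

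$$(q^k-q^{k-1},\varphi)_H-\tau(A\varphi,q^{k-1})=\tau(\mu^k,\varphi)_H\quad\forall\varphi\in V_h,\qquad q^m=0.\tag{3.3}$$

Let $q_{h,\tau}$ be the step function equal to $q^{k-1}$ on the $k$-th interval. We set

$$e=\bar u_{h,\tau}-\bar u,\qquad\delta=\|R_h^U\bar u-\bar u\|,\qquad d_{h,\tau}=\max\{0,\langle\bar z,e\rangle\}.$$

We compare each of the two values of $G$ in (3.1) with $G(\bar u)$.

*The value at $\bar u_{h,\tau}$.* Let $y=Se$. Then $r^k+y^k=(S\bar u_{h,\tau})^k\in C_h$, so the choice of $\mu^k$ gives $\Theta(r^k)-\Theta(r^k+y^k)\le-(\mu^k,y^k)_H$. We use (3.3) with $\varphi=y^k$, sum by parts with $y^0=q^m=0$, and then use (2.2) with $\varphi=q^{k-1}$:

$$\begin{aligned}G(\bar u)-G(\bar u_{h,\tau})&\le-\sum_{k=1}^m\tau(\mu^k,y^k)_H\\&=\sum_{k=1}^m\big[(y^k-y^{k-1},q^{k-1})_H+\tau(Ay^k,q^{k-1})\big]=\langle B^*q_{h,\tau},e\rangle.\end{aligned}\tag{3.4}$$

*The test control.* Put

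$$v=\frac{R_h^U\bar u}{1+\varepsilon},\qquad\varepsilon=\frac{\kappa\delta}{\rho}.$$

The values of $v$, and hence its means, lie in $K_h$, because $K_h$ is convex and contains $0$. By (2.3) we can write $S(R_h^U\bar u-\bar u)=\varepsilon w$ with $w^k\in V_h$ and $|w^k|_H\le\rho$ (take $w=0$ if $\varepsilon=0$). Thus

$$Sv=\frac1{1+\varepsilon}\,r+\frac{\varepsilon}{1+\varepsilon}\,w.$$

By (3.2) and (2.1), each $(Sv)^k$ is a convex combination of two points of $C_h$, so $v$ is feasible. Applying the convex function $\Theta\ge0$ to the same combination, we obtain

$$G(v)-G(\bar u)\le\varepsilon TM.\tag{3.5}$$

Finally, $(1+\varepsilon)(v-\bar u)=R_h^U\bar u-\bar u-\varepsilon\bar u$, whence

$$\|v-\bar u\|\le\delta+\varepsilon\|\bar u\|.\tag{3.6}$$

**Theorem 3.2** *Let the data of $(P)$ satisfy the hypotheses of Section 1. There is a constant $c$ such that, for all $h,\tau$ satisfying (3.2) and every choice of the $\mu^k$,*

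$$\|\bar u_{h,\tau}-\bar u\|\le\frac1a\Big[\|B^*\bar p-B^*q_{h,\tau}\|+c\,\|R_h^U\bar u-\bar u\|^{1/2}\Big]+\Big(\frac{d_{h,\tau}}a\Big)^{1/2}.\tag{3.7}$$

*If $K_h\subset K$, then $d_{h,\tau}=0$, so (1.7) holds, even with its first term deleted.*

**Proof** Let $\xi$ be given by Proposition 3.1 for the test control $v$. Using first (1.5) and (1.6), then (3.1) and (2.4), and finally (3.4)–(3.6), we find

$$\begin{aligned}a\|e\|^2&\le\langle\xi-\bar\xi,e\rangle=\langle\xi,\bar u_{h,\tau}-v\rangle+\langle\xi,v-\bar u\rangle-\langle B^*\bar p,e\rangle+\langle\bar z,e\rangle\\&\le G(v)-G(\bar u_{h,\tau})+L\|v-\bar u\|-\langle B^*\bar p,e\rangle+d_{h,\tau}\\&\le\langle B^*q_{h,\tau}-B^*\bar p,e\rangle+c_0\delta+d_{h,\tau},\end{aligned}$$

where $c_0=L+\kappa(TM+L\|\bar u\|)/\rho$. For $b,g\ge0$, the inequality $ax^2\le bx+g$ implies $x\le b/a+\sqrt{g/a}$. This proves (3.7) with $c=\sqrt{ac_0}$.

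If $K_h\subset K$, then $\bar u_{h,\tau}(t)\in K$. Since $\bar z(t)\in\partial I_K(\bar u(t))$, it follows that $\langle\bar z,e\rangle\le0$. □

**Remark** The first inequality in [8, (3.30)] is precisely the assertion $d_{h,\tau}=0$. So (3.7) implies (1.7) whenever that step of [8] is valid. In general, $d_{h,\tau}\le\|\bar z\|\,|\operatorname{dist}(\bar u_{h,\tau},K)|_{L^2(0,T)}$, as one sees by inserting the projection of $\bar u_{h,\tau}(t)$ onto $K$.

**Remark** Since $\bar u_{h,\tau}-v$ has values in $U_h$, one may replace $\xi$ in (3.1) by its orthogonal projection $\xi_h$ onto $U_h$, which is a section of $\partial\psi_h(\bar u_{h,\tau})$. The proof then runs with $\|\xi_h\|$ in place of $L$ and with the additional term $\langle\xi-\xi_h,e\rangle$. This accounts for the first term of (1.7).

**Remark** As in [8], a rate of convergence requires separate bounds for $B^*\bar p-B^*q_{h,\tau}$ and $R_h^U\bar u-\bar u$. These depend on the regularity of the solution and on the choice of the $\mu^k$.

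## 4 Example

We show that (1.7) can fail when $K_h\not\subset K$. Let $U$ have the orthonormal basis $b_0,b_1,\dots$. With any $A$, $B$, $V_h$ as above, take

$$\Theta=0,\qquad C=H,\qquad\psi(u)=\tfrac12|u-b_0|_U^2,\qquad K=\{u\in U:(u,b_0)_U=0\}.$$

All hypotheses of Section 1 hold with $a=1$, and we have $\bar u=0$, $\bar p=0$, $\bar z=b_0$. For $h=1/n$, let $U_h=\operatorname{span}\{b_0,\dots,b_n\}$ and

$$R_h^Uu=\sum_{j=0}^n(u,b_j)_U\,b_j+(u,b_{n+1})_U\,b_0.$$

These are uniformly bounded projections onto $U_h$, and $R_h^Uu\to u$ for every $u\in U$. Since $R_h^Ub_{n+1}=b_0$, we get $K_h=U_h$. Also $C_h=V_h$. Therefore $\bar u_{h,\tau}=b_0$, $q_{h,\tau}=0$ and $\partial\psi_h(b_0)=\partial\psi(b_0)=\{0\}$.

All three terms on the right of (1.7) vanish, whereas $\|\bar u_{h,\tau}-\bar u\|=\sqrt T$ for every $h$ and $\tau$. On the other hand, $d_{h,\tau}=T$, so (3.7) holds with equality.
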